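# Stratified and balanced sampling for simulating Markov chains with many components

Claude

*Autonomous unpublished manuscript*

**Abstract** We simulate $N$ copies of a $d$-dimensional Markov chain and estimate its distribution function at step $n$. Suppose that the components move independently, by inversion, with transition distribution functions of bounded variation in the starting point. For such chains, El Haddad, Lécot and L'Ecuyer bounded the variance of simple stratified sampling by $\beta_nN^{-1-1/(2d)}$. This beats the Monte Carlo bound only when $N$ is exponential in $d$. We analyze two other unbiased schemes.

For a product initial law, the first scheme replaces $1/(2d)$ by $1/\log_2q$, where $q\ge\max(d,4)$ is a prime power and $N$ is an even power of $q$. It uses $d$ sorts per step, and its constant is 4 plus a sum of $d$ one-dimensional constants. For atomless product laws, the gain $1/\log_2d$ is asymptotically optimal among unbiased means of $N$ states, when the bound must hold at all these sample sizes with a constant polynomial in $d$.

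For an arbitrary initial law, $d\ge2$ and any $N\geq 2$, the second scheme has the gain $1/(24d^{1/3}\ln(d+1))$. Its constant has the same form as $\beta_n$ and equals $4(1+nd)$ for monotone chains. It needs an oversampled initialization and a polynomial overhead. It also applies to some chains with interacting components, such as tandem queues.

## 1 Introduction

Systems of particles, networks of queues and portfolios of assets are often described by Markov chains with many components. The law of such a chain is seldom available in closed form, and one estimates it by Monte Carlo (MC) simulation.

Let $\mathcal X=\prod_{i=1}^d\mathcal X_i$, with $\mathcal X_i=(a_i,b_i)\subset\mathbb R$, and let $I=(0,1)$. The chain is given by
$$X_n=\varphi_n(X_{n-1},U_n),\qquad n\ge1,$$
where the $U_n$ are independent and uniform over $I^d$. We write $P_n$ for the law of $X_n$ and $\sigma(f)$ for $\int f\,d\sigma$. A scheme produces states $Y^n_1,\dots,Y^n_N$ and estimates $P_n(c)$ by $\widehat P_n(c)=N^{-1}\sum_jc(Y_j^n)$. It is *unbiased* if $\mathbb E\widehat P_n=P_n$. The basic cost functions are the orthant indicators
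$$s_z(x)=\prod_{i=1}^d1\{x_i<z_i\},\qquad z\in[-\infty,+\infty]^d,$$
for which MC has variance at most $1/(4N)$.

In dimension one, sorting the copies and stratifying their inputs gives the variance $O(N^{-3/2})$ under suitable conditions [11, 17]. For independently moving components, El Haddad, Lécot and L'Ecuyer [12] obtained $O(N^{-1-1/(2d)})$ with simple stratified sampling (SSS). Among its limitations they list the sample size $N=p^{2d}$ and the small gain for large $d$.

Other multi-dimensional results rely on the Hilbert sort. Gerber and Chopin [14] proved the rate $o(N^{-1})$, and Li et al. [18] reached $O(N^{-1-4/(d(d+4))})$ for Lipschitz models. For Metropolis–Hastings chains, Du et al. [9] obtain $O(N^{-1-1/(d+2)})$ under regularity assumptions, and $O(N^{-4/3})$ for additive costs and product targets. Discrepancy theory gives better exponents for sampling a single law [1], with factors $(\log N)^{O(d)}$ that are harmless only when $N$ is at least exponential in $d$. In the other direction, Dick [8] showed that the MC exponent of the star discrepancy cannot be improved by a fixed amount if the constant is polynomial in $d$.

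We ask how large the gain in the exponent can be when the constant is kept under control. We prove three results.

1. Under the hypotheses of [12] and for a product initial law, a scheme that uses $d$ sorts per step has the gain $1/\log_2q$, for any prime power $q\ge\max(d,4)$ and $N$ an even power of $q$ (Proposition 1). Product laws are the only ones for which [12] constructs an initial sample.
2. For every initial law and $d\ge2$, a more expensive scheme has a gain of order $1/(d^{1/3}\ln d)$ (Proposition 2). It allows some interaction between the components. For fixed $d$, its variance is also $O(N^{-4/3})$ up to logarithms.
3. For atomless product laws, no unbiased scheme has a gain above $(1+o(1))/\log_2d$ with a polynomial constant, if the bound holds along a geometric sequence of sample sizes with polynomial ratio (Corollary 2).

Several tools are borrowed. Joining low-dimensional samples is the idea of Latin supercube sampling [24], and low-degree approximation of conjunctions under product laws is known in learning theory [13]. Halving a sample with well-chosen signs is used in [1, 4, 10], and our signs come from the Gram–Schmidt walk [3, 15]. Lemma 2 combines the dyadic factorization of thresholds [20], the Chebyshev approximation of a conjunction [22], and an encoding in the manner of Kleitman and Winston [16]. The exponent $1/3$ comes from balancing a sparsification against a Chebyshev polynomial. This was done for Boolean conjunctions in [6, 7], and related protocols for set disjointness are in [2, 5].

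Section 2 describes the schemes. The variance bounds are proved in Sect. 3 and applied to two examples in Sect. 4. Section 5 lists what remains open.

## 2 Markov Chain Simulation

The following hypotheses are among those of [12].

- **H1.** $\varphi_n(x,u)=(\varphi_{n,1}(x_1,u_1),\dots,\varphi_{n,d}(x_d,u_d))$.
- **H2.** Each $\varphi_{n,i}(x,\cdot)$ is an increasing bijection from $I$ to $\mathcal X_i$, with inverse $\psi_{n,i}(x,\cdot)$.
- **H3.** Each $\psi_{n,i}(\cdot,y)$ is continuously differentiable, tends to $0$ at $b_i$, and has total variation at most $M_{n,i}$.

Letting $y\to b_i$ shows that $M_{n,i}\ge1$. We call the chain *monotone* if each $\varphi_{n,i}$ is nondecreasing in $x$. One can then take $M_{n,i}=1$.

If $c=\int s_z\,d\nu(z)$ for a finite signed measure $\nu$, Minkowski's inequality turns a variance bound for all $s_z$ into one for $c$, multiplied by the squared total variation of $\nu$. The regular cost functions of [12] are of this form.

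### 2.1 Simple Stratified Sampling

Put $\Pi_n=\prod_iM_{n,i}$ and $\Sigma_n=\sum_iM_{n,i}$. Proposition 1 of [12] assumes $N=p^{2d}$ and an initial sample that satisfies the bound below at $n=0$. It gives
$$\operatorname{Var}\widehat P_n(s_z)\le\beta_nN^{-1-1/(2d)},\qquad\beta_n=\Pi_n^2\beta_{n-1}+d(\Sigma_n+2)/4.\tag{1}$$
Since $\beta_n\ge nd(d+2)/4$, this is below $1/(4N)$ only if $N>(nd(d+2))^{2d}$.

### 2.2 Componentwise Stratified Sampling

This scheme (CSS) requires H1 and $P_0=\bigotimes_iP_{0,i}$. Take a prime power $q\ge\max(d,4)$ and $N=q^m=p^2$, with $m$ even.

**(C1)** For each $i$, independently, maintain a sorted array $y^n_{1,i}\le\dots\le y^n_{N,i}$. At step $0$, apply the quantile function of $P_{0,i}$ to independent uniform points, one in each interval $((j-1)/N,j/N)$. At step $n$, draw independent uniform points $(v,u)$, one in each square of the $p\times p$ grid of $I^2$. Compute the values $\varphi_{n,i}(y^{n-1}_{\lceil Nv\rceil,i},u)$ and sort them.

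**(C2)** Let $W_1,\dots,W_N$ be an independent $(0,m,d)$-net in base $q$, with nested uniform scrambling [21, 23]. Set
$$Y_j^n=\big(y^n_{\lceil NW_{j,1}\rceil,1},\dots,y^n_{\lceil NW_{j,d}\rceil,d}\big).$$

Each step takes $d$ sorts of $N$ numbers, as in SSS.

### 2.3 Digit-Balanced Sampling

This scheme (DBS) accepts any $P_0$, any $N\ge2$ and any $d\ge2$. We write the chain as a succession of *moves*
$$\widetilde X_0=X_0,\qquad\widetilde X_t=\phi_t(\widetilde X_{t-1},u_t),\qquad1\le t\le T,$$
driven by independent scalar uniform variables $u_t$. Under H1, a move updates one component, and $n$ steps make $T=nd$ moves.

Call a matrix *admissible* if it is positive semidefinite with diagonal entries at most 1. We use the following result of Harshaw et al. [15, Sects. 5–6], with their robustness parameter equal to $1/2$. For every admissible $H$, the Gram–Schmidt walk produces in polynomial time a vector $\varepsilon$ of signs $\pm1$ such that
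$$\mathbb E\varepsilon=0,\qquad\mathbb E[\varepsilon\varepsilon^{\mathsf T}]\preceq2(\mathrm{Id}+H)^{-1}.\tag{2}$$
Lemma 2 below attaches an admissible matrix $H(F)$ to each list $F$ of at most $N$ states. It depends only on the order of their coordinates. Put
$$\gamma_d=\frac1{24\,d^{1/3}\ln(d+1)},\qquad\Lambda=1+\lceil\log_2N\rceil,$$
$$R=\min\big(64N^{1-3\gamma_d},\,2\Lambda^{2d}\big),\qquad\rho=(R/N)^{1/3}.$$
Let $L\ge0$ be the least integer with $2^{-L}\le2\rho$. If $L\ge1$, then $2^L<1/\rho$ and $\rho<1/2$.

**(D1)** A sample of level $0$ consists of $N$ independent draws from $P_0$. To form a sample of level $\ell+1$, take independent samples $F=(x_j)$ and $F'=(x'_j)$ of level $\ell$, and draw signs for $(H(F)+H(F'))/2$. Keep $x_j$ if $\varepsilon_j=1$, and $x'_j$ otherwise. The simulation starts from a sample of level $L$.

**(D2)** At each move, every copy first holds the interval $I$. The following is repeated $L$ times. Group the copies by the interval they hold. For each group, independently, draw signs for $H(F)$, where $F$ lists the states of the group. A copy keeps the right half of its interval if its sign is $1$, and the left half otherwise. Finally, each copy draws its input uniformly in its last interval, independently of the others, and applies $\phi_t$.

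DBS evaluates each $\phi_t$ only $N$ times, as MC does. It also uses $2^LN\le N^{4/3}$ draws from $P_0$, and a number of other operations per move that is polynomial in $N$ and $d$.

## 3 Theoretical Convergence

### 3.1 Product Initial Laws

We first treat step (C2). The point is that the bound contains no factor growing with $d$.

**Lemma 1** *Let $f$ be the indicator function of $\prod_i[0,\zeta_i]\subset[0,1]^d$. Then*
$$\operatorname{Var}\Big(\frac1N\sum_jf(W_j)\Big)\le\min\big(4N^{-1-1/\log_2q},\ e\,q^{d/2}N^{-3/2}\big).$$

*Proof* Let $E_\ell$ be the operator that averages over the $q$-adic intervals of length $q^{-\ell}$, and put $E_{-1}=0$. Let $g_i$ be the indicator function of $[0,\zeta_i]$, and put $\tau_{i,\ell}=\|(E_\ell-E_{\ell-1})g_i\|_2^2$. Then $f$ is the orthogonal sum of the functions $\bigotimes_i(E_{\ell_i}-E_{\ell_i-1})g_i$.

The net integrates exactly the terms with $\sum_i\ell_i\le m$. On any square-integrable function, a scrambled $(0,m,d)$-net has at most $e$ times the MC variance [23]. Hence, for $\theta\ge1$, the variance is at most
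$$\frac eN\sum_{\ell_1+\dots+\ell_d>m}\ \prod_i\tau_{i,\ell_i}\le\frac{e\,\theta^{-m-1}}N\prod_i\sum_{\ell\ge0}\theta^\ell\tau_{i,\ell}.\tag{3}$$

Put $r_{i,\ell}=\sum_{\ell'>\ell}\tau_{i,\ell'}=\|g_i-E_\ell g_i\|_2^2$. At each level, $g_i$ is constant on all intervals but one, so $r_{i,\ell}\le q^{-\ell}/4$. Also $r_{i,0}=\zeta_i(1-\zeta_i)$ and $\sum_\ell\tau_{i,\ell}=\zeta_i$. Therefore
$$\sum_\ell2^\ell\tau_{i,\ell}=\zeta_i+\sum_{\ell\ge0}2^\ell r_{i,\ell}\le\zeta_i(2-\zeta_i)+\frac14\sum_{\ell\ge1}\Big(\frac2q\Big)^\ell\le1+\frac1{2q-4}.$$
As $2q-4\ge q\ge d$, the product in (3) is at most $e$ when $\theta=2$. The first bound follows from $e^2/2<4$ and $2^{-m}=N^{-1/\log_2q}$.

For the second, take $\theta=\sqrt q$. Since $\tau_{i,\ell}\le q^{1-\ell}/4$ for $\ell\ge1$, each factor of the product is at most $1+\sqrt q/2\le\sqrt q$. □

**Proposition 1** *Assume H1–H3 and let $P_0$ be a product law. Define $\beta_{0,i}=1/4$ and $\beta_{n,i}=M_{n,i}^2\beta_{n-1,i}+(M_{n,i}+2)/4$. Then CSS is unbiased and, for every $z$,*
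$$\operatorname{Var}\widehat P_n(s_z)\le\frac4{N^{1+1/\log_2q}}+\frac1{N^{3/2}}\sum_{i=1}^d\beta_{n,i}.\tag{4}$$
*For fixed $d$, $q$ and $n$, the variance is also $O(N^{-3/2})$.*

*Proof* Let $\mu_{n,i}$ be the empirical measure of array $i$. By induction, its mean is the $i$th marginal of $P_n$. Given the arrays, $Y_j^n$ has law $\bigotimes_i\mu_{n,i}$. The arrays are independent and $P_n$ is a product, so the scheme is unbiased.

Put $\zeta_{n,i}(y)=\mu_{n,i}((-\infty,y))$. We recall the one-dimensional argument of [11, 12], which gives
$$\operatorname{Var}\zeta_{n,i}(y)\le\beta_{n,i}N^{-3/2}.\tag{5}$$
For $n=0$, at most one stratum contributes to the variance, so (5) holds. Let $n\ge1$ and $y\in\mathcal X_i$, and condition on step $n-1$.

Let $\omega_k$ be the oscillation of $\psi_{n,i}(\cdot,y)$ over the $p$ states assigned to column $k$ of the grid. In that column, at most $p\omega_k+2$ squares have a random outcome. The states are sorted, so $\sum_k\omega_k\le M_{n,i}$. The conditional variance is thus at most $(M_{n,i}+2)p/(4N^2)$.

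By H3, the conditional mean is $-\int\partial_x\psi_{n,i}(x,y)\,\zeta_{n-1,i}(x)\,dx$. By Minkowski's inequality, its variance is at most $M_{n,i}^2\beta_{n-1,i}N^{-3/2}$. Adding the two terms proves (5).

Given the arrays, $s_z(Y^n_j)=f(W_j)$ almost surely, with $f$ as in Lemma 1 and $\zeta_i=\zeta_{n,i}(z_i)$. That lemma bounds the conditional variance. The conditional mean $\prod_i\zeta_i$ is a product of independent variables in $[0,1]$, so its variance is at most $\sum_i\operatorname{Var}\zeta_i$. We conclude with (5). □

### 3.2 Arbitrary Initial Laws

For an admissible $H$ and a vector $g$, let $\|g\|_H\in[0,\infty]$ be the least $\kappa$ with $gg^{\mathsf T}\preceq\kappa^2H$. This quantity satisfies the triangle inequality. Write $\circ$ for the entrywise product, which preserves admissibility. The Schur product theorem and the Cauchy–Schwarz inequality give
$$\|g\circ g'\|_{H\circ H'}\le\|g\|_H\|g'\|_{H'},\qquad\Big\|\sum_{a=1}^Kg_a\Big\|_H^2\le K\sum_{a=1}^K\|g_a\|_{H_a}^2\ \text{ if }H=\frac1K\sum_{a=1}^KH_a.\tag{6}$$
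With $|\cdot|$ the Euclidean norm, Cauchy–Schwarz also gives $f^{\mathsf T}(\mathrm{Id}+H)^{-1}f\le|f-g|^2+\|g\|_H^2$. Hence the signs in (2) satisfy
$$\mathbb E\langle\varepsilon,f\rangle^2\le2|f-g|^2+2\|g\|_H^2\qquad\text{for all }f,g.\tag{7}$$
We identify a function with the vector of its values on a list of states.

**Lemma 2** *Let $d\ge2$. For each list $F=(x_j)$ of at most $N$ points of $\mathbb R^d$, there is an admissible matrix $H=H(F)$ with the following property. For every $z$, some vector $g_z$ satisfies*
$$2|s_z-g_z|^2+2\|g_z\|_H^2\le R.$$

*Proof* **1. Thresholds.** Rank the points by coordinate $i$, starting from $0$ and breaking ties by index. For $0\le a<\Lambda$, cut the ranks into consecutive blocks of length $2^a$. Put $H_i=\Lambda^{-1}\sum_\omega1_\omega1_\omega^{\mathsf T}$, where the sum runs over the blocks of all $\Lambda$ levels. This matrix is admissible.

An initial or final segment of ranks is a disjoint union of at most $\Lambda$ blocks. So its indicator has $\|\cdot\|_{H_i}\le\Lambda$. By (6), the choice $H=H_1\circ\dots\circ H_d$ and $g_z=s_z$ gives the bound $2\Lambda^{2d}$.

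Suppose that $\Lambda>(d+1)^3$. Since $(d+1)^3\ge8d\log_2(d+1)$ for $d\ge2$, we have $2d\log_2\Lambda\le3\Lambda/4$. Then $2\Lambda^{2d}\le2(4N)^{3/4}\le64N^{1-3\gamma_d}$, because $3\gamma_d\le1/4$. It therefore remains to reach the bound $64N^{1-3\gamma_d}$ when $\Lambda\le(d+1)^3$. Put
$$B=(d+1)\Lambda,\qquad k=\Big\lfloor\frac{\ln N}{4\ln B}\Big\rfloor,\qquad w=4d^{2/3},\qquad\eta=e^{-2k/d^{1/3}}.$$

**2. A polynomial.** Let $S_z(x)=\#\{i:x_i\ge z_i\}$, so that $s_z=1\{S_z=0\}$. With $T_k$ the Chebyshev polynomial, define
$$Q(s)=T_k\Big(\frac{w+1-2s}{w-1}\Big)\Big/T_k\Big(\frac{w+1}{w-1}\Big).$$
The denominator is at least $\frac12\big((\sqrt w+1)/(\sqrt w-1)\big)^k\ge\frac12e^{2k/\sqrt w}$. Thus $Q(0)=1$, and $Q^2\le4\eta$ on $[1,w]$.

Let $\overline H=d^{-1}\sum_iH_i$. By (6), $\|1\|_{\overline H}\le\Lambda$ and $\|S_z\|_{\overline H}\le d\Lambda$. Now $Q(s)$ is a product of $k$ factors $1-s/r$ with $r\ge1$. Hence
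$$\|Q(S_z)\|_{\overline H^{\circ k}}\le B^k,\tag{8}$$
where $\overline H^{\circ0}$ is the matrix of ones.

**3. A small family of sets.** We need to restrict $Q(S_z)$ to points where $S_z\le w$. The following procedure *discards* some points and *clears* some coordinates of the others. At the start, nothing is discarded or cleared. At any time, let $A$ be the set of points that are not discarded and have more than $w$ uncleared coordinates. While $|A|>\eta N$, perform this round.

- Let $n_i$ count the points of $A$ whose coordinate $i$ is uncleared. Choose the first $i$ that maximizes $n_i$, so that $n_i\ge w|A|/d$. Let $\tau$ be the lower median of these $n_i$ coordinate values.
- If $\tau<z_i$, clear coordinate $i$ for those of the $n_i$ points with $x_{j,i}\le\tau$.
- If $\tau\ge z_i$, discard those of the $n_i$ points with $x_{j,i}\ge\tau$.

The output is the set $C$ of points that are neither discarded nor in $A$.

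No $n_i$ ever increases, and each round at least halves the chosen one. So there are at most $d\Lambda$ rounds. A discarding round removes at least a fraction $w/(2d)$ of $A$. Since $e^{-kw/(2d)}=\eta$, at most $k$ rounds discard.

These two bounds hold whatever the outcomes of the comparisons with $z$. The output is determined by $F$ and by the set of rounds that discard. Hence the family $\mathcal C$ of outputs, over all sequences of outcomes, does not depend on $z$ and has at most $(d\Lambda+1)^k\le B^k$ members.

**4. The matrix.** Define
$$H=\Big(\frac1{|\mathcal C|}\sum_{C\in\mathcal C}1_C1_C^{\mathsf T}\Big)\circ\overline H^{\circ k}.$$
Given $z$, let $C$ be the corresponding output and put $g_z=1_C\,Q(S_z)$. By (6) and (8), $\|g_z\|_H^2\le B^{3k}\le N^{3/4}$.

A cleared coordinate is less than $z_i$, so $S_z\le w$ on $C$. There we have $(s_z-g_z)^2\le4\eta$. On discarded points, $s_z=g_z=0$. At most $\eta N$ other points remain, and the error is at most 1 on each. Therefore $|s_z-g_z|^2\le5\eta N$.

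Finally, $\ln B\le4\ln(d+1)$ gives $\eta\le e^{2/d^{1/3}}N^{-3\gamma_d}\le5N^{-3\gamma_d}$. The total is at most $50N^{1-3\gamma_d}+2N^{3/4}\le64N^{1-3\gamma_d}$. □

The matrix $H(F)$ can be computed in polynomial time, since at most $N^{1/4}$ runs of the procedure are needed.

We now state the hypotheses on the moves. For a bounded Borel function $f$, let $V(f)$ be the supremum of $|\sigma(f)|$ over the finite signed measures $\sigma$ on $\mathcal X$ with $\sup_z|\sigma(s_z)|\le1$. This is the best constant in a Koksma–Hlawka inequality. It is a seminorm with three properties.

- **V1.** $V(\int s_z\,d\nu(z))$ is at most the total variation of $\nu$.
- **V2.** On any finite set, $f$ equals a finite sum $\sum_ac_as_{z_a}$ with $\sum_a|c_a|\le V(f)$. This follows from the separation theorem in finite dimension.
- **V3.** The oscillation of $f$, and its variation along any coordinatewise nondecreasing curve, are at most $V(f)$. To see this, take $\sigma=\delta_x-\delta_{x'}$, respectively $\sigma=\sum_a\pm(\delta_{x_a}-\delta_{x_{a-1}})$.

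Lemma 2, (7), V2 and Minkowski's inequality show that the signs drawn for $H(F)$ satisfy
$$\mathbb E\Big(\sum_j\varepsilon_jf(x_j)\Big)^2\le R\,V(f)^2.\tag{9}$$

Let $\mathcal D_\ell$ be the set of dyadic subintervals of $I$ of length $2^{-\ell}$. Put $K_{t,J}f(x)=\int_Jf(\phi_t(x,u))\,du$. We assume the following.

- **B1.** Each coordinate of $\phi_t(x,u)$ is nondecreasing in $u$.
- **B2.** There is $M_t\ge1$ such that $\sum_{J\in\mathcal D_\ell}V(K_{t,J}s_z)\le M_t$ for all $z$ and all $\ell\ge0$.

These hypotheses do not require the components to move independently.

**Lemma 3** *Assume B1–B2 and let $V(f)<\infty$.*

1. *For every $\ell\ge0$, $\sum_{J\in\mathcal D_\ell}V(K_{t,J}f)\le M_tV(f)$.*
2. *If move $t$ of DBS takes given states $y_j$ to states $Y_j$, then*
$$\operatorname{Var}\Big(\frac1N\sum_jf(Y_j)\Big)\le M_t^2V(f)^2\frac\rho N.$$

*Proof* 1. Take measures $\sigma_J$ with $\sup_z|\sigma_J(s_z)|\le1$, and define the signed measure $\sigma$ by $\sigma(h)=\sum_J\sigma_J(K_{t,J}h)$. By B2, $\sup_z|\sigma(s_z)|\le M_t$. So $\sigma(f)\le M_tV(f)$. Now take the supremum over the $\sigma_J$.

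2\. Let $J_j^\ell\in\mathcal D_\ell$ be the interval of copy $j$ after $\ell$ halvings, and put $G_\ell=\sum_j2^\ell K_{t,J_j^\ell}f(y_j)$. For $J\in\mathcal D_\ell$ with right and left halves $J^+$ and $J^-$, put $\Delta_J=2^\ell(K_{t,J^+}f-K_{t,J^-}f)$. Then
$$G_{\ell+1}-G_\ell=\sum_{J\in\mathcal D_\ell}\ \sum_{j:\,J_j^\ell=J}\varepsilon_j\Delta_J(y_j).$$
So $(G_\ell)$ is a martingale, and $G_0$ is constant. The groups use conditionally independent signs. By (9) and part 1,
$$\mathbb E(G_{\ell+1}-G_\ell)^2\le R\sum_JV(\Delta_J)^2\le R\,4^\ell M_t^2V(f)^2.$$
Summing over $\ell<L$ gives $\operatorname{Var}(G_L/N)\le M_t^2V(f)^2\rho/(3N)$.

Given the last intervals, the $f(Y_j)$ are independent and their sum has mean $G_L$. Each $J_j^L$ is uniform over $\mathcal D_L$. By B1 and V3, the oscillations of $f(\phi_t(y_j,\cdot))$ over the intervals of $\mathcal D_L$ add up to at most $V(f)$. The expected conditional variance of the mean is therefore at most $2^{-L}V(f)^2/(4N)\le V(f)^2\rho/(2N)$. Adding the two terms concludes the proof. □

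**Proposition 2** *Let $d\ge2$ and $N\ge2$, and let $P_0$ be any law on $\mathcal X$. Denote by $\widehat P(c)$ the DBS estimator after $T$ moves, for a bounded Borel function $c$.*

1. *For arbitrary measurable moves, each simulated trajectory has the law of the chain, and $\operatorname{Var}\widehat P(c)\le2\operatorname{Var}(c(\widetilde X_T))/N$.*
2. *Under B1–B2, put $\alpha_0=1$ and $\alpha_t=M_t^2(\alpha_{t-1}+1)$. Then*
$$\operatorname{Var}\widehat P(c)\le\alpha_TV(c)^2\min\Big(\frac4{N^{1+\gamma_d}},\ \frac{(2\Lambda^{2d})^{1/3}}{N^{4/3}}\Big).\tag{10}$$
3. *H1–H3 imply B1–B2, with the constant $M_{n,i}$ for the move that updates component $i$ at step $n$.*

*Proof* 1. Each sign is fair given everything drawn before its sign vector. So every copy starts with law $P_0$ and receives independent uniform inputs.

Put $f_T=c$ and $f_{t-1}=K_{t,I}f_t$. The empirical means of $f_t$ after $t$ moves form a martingale. We first bound its initial variance. Let $v_\ell$ be the variance of the mean of $f_0$ over a sample of level $\ell$. The merge in (D1) gives
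$$v_{\ell+1}=\frac{v_\ell}2+\frac1{N^2}\,\mathbb E\Big(\sum_j\varepsilon_j\frac{f_0(x_j)-f_0(x'_j)}2\Big)^2.\tag{11}$$
By (7) with $g=0$, the last term is at most $v_0=\operatorname{Var}(f_0(X_0))/N$. Hence $v_L\le2v_0$.

Split each later increment as in the proof of Lemma 3. Each piece is a sum over the copies. By (7) with $g=0$, or by conditional independence, its second moment is at most twice the sum of the second moments of its terms. For one copy, these second moments add up to $\operatorname{Var}c(\widetilde X_T)-\operatorname{Var}f_0(X_0)$. This proves the bound.

2\. Let $g_z$ and $g'_z$ be given by Lemma 2 for the lists $F$ and $F'$ of a merge. Apply (7) with $g=(g_z-g'_z)/2$ and use (6). This gives
$$\mathbb E\Big(\sum_j\varepsilon_j\frac{s_z(x_j)-s_z(x'_j)}2\Big)^2\le R.$$
By V2, the last term in (11) is then at most $RV(f_0)^2/N^2$. By V3, $v_0\le V(f_0)^2/(4N)$. For $L\ge1$ we have $\rho<1/2$, and therefore
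$$v_L\le\frac{V(f_0)^2}N\Big(\frac{2^{-L}}4+2\rho^3\Big)\le V(f_0)^2\frac\rho N.$$
The final bound also holds for $L=0$, since then $\rho\ge1/2$.

By Lemma 3, $V(f_{t-1})\le M_tV(f_t)$, and move $t$ adds at most $M_t^2V(f_t)^2\rho/N$ to the variance. The total is at most $\alpha_TV(c)^2\rho/N$, which is (10).

3\. B1 follows from H2. Consider the move of component $i$ at step $n$. If $z_i\notin\mathcal X_i$, then $K_{t,J}s_z=|J|s_z$, and B2 holds. Otherwise,
$$K_{t,J}s_z(x)=h_J(x_i)\prod_{l\ne i}1\{x_l<z_l\},\qquad h_J(x)=\big|J\cap(0,\psi_{n,i}(x,z_i))\big|.$$
By H3, $h_J$ is absolutely continuous and $h_J(x)=-\int1\{x<y\}h_J'(y)\,dy$. So V1 bounds $V(K_{t,J}s_z)$ by the variation of $h_J$. These variations add up to at most $M_{n,i}$, because
$$\sum_{J\in\mathcal D_\ell}|h_J(x)-h_J(x')|=|\psi_{n,i}(x,z_i)-\psi_{n,i}(x',z_i)|.\qquad\square$$

We compare (10) with (1). Under H1–H3, we have $\alpha_{nd}\le\Pi_n^2(\alpha_{(n-1)d}+d)$. So $\alpha_{nd}+d$ satisfies the recursion of $\beta_n$ as an inequality, with the smaller additive term $d$. For monotone chains, $\alpha_{nd}=1+nd$. Then (10) is below $1/(4N)$ for $s_z$ as soon as
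$$N>(16(1+nd))^{1/\gamma_d}=\exp\big(O(d^{1/3}\ln d\,\ln(nd))\big).$$
The number 24 in $\gamma_d$ has not been optimized, and $\gamma_d>1/(2d)$ for $d\ge700$. For each fixed $d\ge2$, the second bound in (10) has a better rate than (1).

**Remark 1** Suppose that $V(K_{t,J}s_z)\le M_t|J|$ for all dyadic $J$, as is the case for monotone chains under H1–H3. Then $V(\Delta_J)\le M_tV(f)$, and $4^\ell$ becomes $2^\ell$ in the proof of Lemma 3. If DBS is run with $\rho=(R/N)^{1/2}$, the same computations bound the variance by $\frac32\alpha_TV(c)^2\rho/N$. For fixed $d$, this is $O(N^{-3/2}(\ln N)^d)$.

Under H1–H3, the overhead of DBS can be confined to the initialization, at the price of a logarithm in the exponent.

**Corollary 1** *Assume H1–H3, and let the components of $X_0$ be conditionally independent given a variable $\xi$. Put $g_z(\xi)=\mathbb E[s_z(X_n)\mid\xi]$. Suppose that, for every $N_0\ge2$, there is an unbiased sample of $N_0$ values of $\xi$ over which the mean of each $g_z$ has variance at most $\alpha N_0^{-1-\delta}$, where $0<\delta\le1$.*

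*From each sampled value, run an independent CSS of size $N_1$ for the conditional law. Take $\gamma=1/\log_2q$, $N_0=\lceil N_1^{(1+\gamma)/\delta}\rceil$ and $N=N_0N_1$. The resulting scheme is unbiased, and*
$$\operatorname{Var}\widehat P_n(s_z)\le2\Big(\alpha+4+\sum_i\beta_{n,i}\Big)N^{-1-\gamma\delta/3}.$$

*Proof* Put $\beta=4+\sum_i\beta_{n,i}$ and condition on the sampled values. Proposition 1 gives unbiasedness and, since $\gamma\le1/2$, the variance bound
$$\alpha N_0^{-1-\delta}+\beta N_0^{-1}N_1^{-1-\gamma}\le(\alpha+\beta)N^{-1}N_1^{-\gamma}.$$
We conclude with $N\le2N_1^{3/\delta}$. □

For any $P_0$ and $d\ge2$, one can take $\xi=X_0$ and sample it by (D1). Lemma 3 and Proposition 2 with $T=0$ give $\delta=\gamma_d$ and $\alpha=4\prod_{k\le n}\Pi_k^2$. The gain is then of order $1/(d^{1/3}\ln^2d)$, and the steps need only sorts.

For a second case, let the chain be monotone and let each $X_{0,i}$ be a nondecreasing function of a common uniform factor $\xi$, with independent individual noises. Then $g_z$ is monotone, and stratifying $\xi$ gives $\delta=1$ and $\alpha=1/4$. The gain is $1/(3\log_2q)$.

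### 3.3 Lower Bounds

The next result holds for every unbiased scheme, even one that knows the law of the chain.

**Proposition 3** *Let $P$ be a product of $d$ atomless laws. Let $\widehat P$ be the empirical measure of $N$ random points, with $\mathbb E\widehat P=P$. If $0<r<1$ and the integer $k\ge1$ satisfy $2N\le((1-r^2)d/k)^k$, then*
$$\sup_z\operatorname{Var}\widehat P(s_z)\ge\frac1{2N\sqrt{8k}}\Big(\frac r{1+r}\Big)^k.$$

*Proof* Put $\theta=k/((1-r^2)d)$, so that $\theta^k\le1/(2N)$ and $k<d$. Choose $z_i^*$ with $P(x_i\ge z_i^*)=\theta$, and let $A(x)=\{i:x_i\ge z_i^*\}$. Draw $z$ with independent coordinates, equal to $+\infty$ with probability $r$ and to $z_i^*$ otherwise.

Put $\lambda=1/r-1$ and, for $E\subset\{1,\dots,d\}$, put $f_E(x)=r^{|A(x)|}1\{E\subset A(x)\}$. Then
$$\mathbb E_z[s_z(x)s_z(x')]=r^{|A(x)\cup A(x')|}=\sum_E\lambda^{|E|}f_E(x)f_E(x').$$
Integrating in $x$ and $x'$ against $\widehat P-P$ and taking expectations, we obtain
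$$\mathbb E_z\operatorname{Var}\widehat P(s_z)=\sum_E\lambda^{|E|}\operatorname{Var}\widehat P(f_E).$$

Let $|E|=k$. Since $f_E\ge0$, we have $\widehat P(f_E)^2\ge\widehat P(f_E^2)/N$. The set where $f_E\neq0$ has probability $\theta^k$, so $P(f_E)^2\le\theta^kP(f_E^2)$. Therefore
$$\operatorname{Var}\widehat P(f_E)\ge\frac{P(f_E^2)}{2N}=\frac{(\theta r^2)^k(1-k/d)^{d-k}}{2N}.$$
We have $\lambda\theta r^2=(k/d)\,r/(1+r)$. Keeping only the sets of size $k$ gives
$$\mathbb E_z\operatorname{Var}\widehat P(s_z)\ge\frac1{2N}\Big(\frac r{1+r}\Big)^k\binom dk\Big(\frac kd\Big)^k\Big(1-\frac kd\Big)^{d-k}.$$
The binomial probability on the right is at least $\sqrt{d/(8k(d-k))}\ge1/\sqrt{8k}$ [19, Chap. 10, Lemma 7]. □

**Corollary 2** *For each $d$, let $P$ be a product of $d$ atomless laws. Let $C_d\ge1$ and the integers $q_d\ge2$ be bounded by a polynomial in $d$. Suppose that, for every power $N$ of $q_d$, some unbiased sample of $N$ points satisfies $\sup_z\operatorname{Var}\widehat P(s_z)\le C_dN^{-1-g_d}$. Then*
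$$\limsup_{d\to\infty}\,g_d\log_2d\le1.$$

*Proof* Fix $0<r<1$ and $\epsilon>0$. Let $N$ be the least power of $q_d$ with $\ln N\ge(\ln d)^3$, and let $k=\lceil(1+\epsilon)\ln N/\ln d\rceil$. Then $k\sim(1+\epsilon)(\ln d)^2$, and the condition of Proposition 3 holds for large $d$. Hence
$$g_d\ln N\le\ln(2C_d\sqrt{8k})+k\ln(1+1/r).$$
The first term on the right is $o(k)$, so $\limsup g_d\ln d\le(1+\epsilon)\ln(1+1/r)$. Let $\epsilon\to0$ and $r\to1$. □

CSS attains this limit, including the leading constant, when $n$ is fixed and the $M_{k,i}$ are bounded. It suffices to take for $q$ the least power of 2 that is at least $\max(d,4)$, and $q_d=q^2$.

The corollary concerns means of $N$ states and bounds that hold from small $N$ onward. It does not restrict the rate as $N\to\infty$ for fixed $d$. Nor does it cover other estimators, such as a product of $d$ marginal estimates.

**Remark 2** No choice of sort or of strata would give these gains to a scheme that draws its new states independently, as SSS does. We show this by a standard volume argument. Let the $N$ points of Proposition 3 be independent, as they are after one SSS step from a deterministic start. By a coordinatewise change of variables, take $P$ uniform over $I^d$.

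Each point $Y$ has density at most $N$. Let $Y'$ be an independent copy of it and put $h=dN^{-1/d}/(4e)$. Then $\Pr(\|Y-Y'\|_1\le h)\le N(2h)^d/d!\le1/2$. Thus
$$\sum_i\int_0^1\operatorname{Var}1\{Y_i<y\}\,dy=\tfrac12\mathbb E\|Y-Y'\|_1\ge h/4.$$
Summing over the points and averaging over $i$ and $y$ gives $\sup_z\operatorname{Var}\widehat P(s_z)\ge N^{-1-1/d}/(16e)$.

## 4 Examples

We evaluate the proved bounds on two models. No simulations are reported.

### 4.1 Diffusion

The Gaussian random walk $X_{n,i}=X_{n-1,i}+\sigma\Phi^{-1}(U_{n,i})$, with $\Phi$ the standard normal distribution function, satisfies H1–H3 and is monotone. In [12] it starts from the uniform law on a cube. For that law, (4) reads
$$\operatorname{Var}\widehat P_n(s_z)\le4N^{-1-1/\log_2q}+\tfrac14d(3n+1)N^{-3/2}.$$
Table 1 compares the exponents.

**Table 1** Gain over the MC exponent, for a product initial law

| $d$ | 2 | 3 | 8 | 16 | 64 | 1024 |
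|---|---|---|---|---|---|---|
| SSS, bound (1) | 1/4 | 1/6 | 1/16 | 1/32 | 1/128 | 1/2048 |
| CSS, bound (4) | 1/2 | 1/2 | 1/3 | 1/4 | 1/6 | 1/10 |

Take $d=q=16$ and $n=10$. With $N=2^{24}$, the CSS bound is below $0.1/N$. The bound (1) stays above $1/(4N)$ for all $N\le10^{110}$.

### 4.2 Queues in Tandem

Consider $d\ge2$ single-server stations in series, with unlimited buffers and service in order of arrival. Let $X_{n,i}$ be the time at which customer $n$ leaves station $i$. Then
$$X_{n,i}=\max(X_{n-1,i},X_{n,i-1})+h_{n,i}(U_{n,i}),$$
where $h_{n,i}$ is the quantile function of the service time. For $i=1$, the maximum is replaced by $X_{n-1,1}$. Hypothesis H1 fails.

The move of station $i$ replaces $x_i$ by $\max(x_i,x_{i-1})+h_{n,i}(u)$, so B1 holds. We have $s_z(\phi_t(x,u))=s_{z'}(x)$, where
$$z'_i=z_i-h_{n,i}(u),\qquad z'_{i-1}=\min(z_{i-1},z_i'),$$
and the other coordinates of $z$ are unchanged. For $i=1$, only $z_1$ changes. By V1, $V(K_{t,J}s_z)\le|J|$, so B2 holds with $M_t=1$.

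Therefore, for all initial and service time laws, DBS estimates the joint distribution function of the departure times with variance at most $4(1+nd)N^{-1-\gamma_d}$.

## 5 Conclusion

Under the hypotheses of [12], the gain $1/(2d)$ in the variance exponent can be raised to about $1/\log_2d$ when the initial law is a product, with the same number of sorts. This gain is optimal in the sense of Corollary 2. For arbitrary initial laws and $d\ge2$, the gain is at least $1/(24d^{1/3}\ln(d+1))$, and this also holds for interacting components that satisfy B1–B2.

Two questions remain open. First, for arbitrary initial laws we do not know where the best gain lies between $1/(d^{1/3}\ln d)$ and $1/\ln d$. Any improvement of Lemma 2 would carry over to Proposition 2. Second, the bounds for DBS are stated in terms of the number of simulated copies. Because of its overhead, they do not establish a saving in computing time, and a cheaper way to draw the signs would be useful.
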